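# Making Decisions Without Knowing When the Bookie Moves: The Limits of Approximate Time Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald and Halpern explain the time inconsistency of minimax decisions by two games, in which a bookie picks a distribution from a set $\mathcal P$ either before or after an observation. We determine what an agent loses, in the worst case, by not knowing when the bookie moves. All spaces are finite, losses lie in $[0,1]$, and the agent takes one of $k$ actions, possibly at random, after $T$ observations. The *regret* of a decision rule is the most by which it falls short of minimax optimality conditional on some initial segment of the observations. For $T=1$, regret $1/4$ is always achievable, and no smaller constant is. If the distribution of the observations is known, regret $(T/(T+1))^{T+1}<1/e$ is always achievable, and this is best possible when $k>T$. Without that assumption, the best guarantee is $1-\Theta(1/k+1/\log(T+1))$. For fixed $k$ it tends to $1-1/k$, which is the guarantee of acting uniformly at random. The lower bounds hold for all decision rules, including those tailored to the loss function.

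## 1. Introduction

Consider an agent who will see observations $X_1,\dots,X_T$ and then take an action whose loss depends on an unseen outcome $Y$. She knows only that the joint distribution lies in a set $\mathcal P$, and she wants to minimize her worst-case expected loss. A plan that is best at the outset may no longer be best once $\mathcal P$ has been conditioned on some of the observations.

Grünwald and Halpern (2011) (GH below) analyze this for $T=1$. They let a bookie choose the distribution, and show that the two recommendations are equilibrium strategies of two different games. In one game the bookie moves before the observation, and in the other he moves after it. If $\mathcal P$ is *rectangular* (Epstein & Schneider, 2003), meaning that its marginals and conditionals can be freely recombined, then one rule is optimal in both games. Otherwise, GH advise the agent to work out which game she is playing.

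She may be unable to do so. Often there is no real bookie, and with $T$ observations there are $T+1$ times at which he could move. This raises three questions:

1. Without rectangularity, how close can one rule come to being optimal in both of GH's games?
2. Does a useful guarantee survive when there are many observations?
3. If not, is there a condition other than rectangularity that restores one?

We answer all three. Throughout, the spaces are finite, losses lie in $[0,1]$, there is a single action at the end, and rules may randomize. The *regret* of a rule is the largest gap, over all histories of observations, between its worst-case expected loss given the history and the minimax loss given that history.

**1.1 One Observation** When $T=1$, every decision problem has a rule with regret at most $1/4$. The constant cannot be lowered, even with two actions and two outcomes (Theorem 3.1). So GH's consistency theorem has an approximate version for arbitrary $\mathcal P$.

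**1.2 Known Distribution of the Observations** Suppose that all members of $\mathcal P$ agree on the distribution of $(X_1,\dots,X_T)$. Then some rule has regret at most
$$c_T=\Big(\frac{T}{T+1}\Big)^{T+1}<\frac1e ,$$
however many actions there are. With at least $T+1$ actions, $c_T$ is best possible for every $T$ (Corollary 4.3). By comparison, averaging optimal rules for the $T+1$ games guarantees only regret $1-1/(T+1)$.

**1.3 The General Case** If the distribution of the observations is itself uncertain, no such constant exists. With $k$ actions, choosing uniformly at random has regret at most $1-1/k$. As $T$ grows, nothing better can be guaranteed, even for the problem of identifying a failure rate from one lifetime (Theorem 5.1).

The deterioration is slow, however, and we find its rate. Say that $\mathcal P$ has *overlap* at least $\gamma$ if, given any history, any two of its members predict the remaining observations to within total variation distance $1-\gamma$ of each other. Let $\rho(T,k,\gamma)$ be the least regret that can be guaranteed over all problems with these parameters. Our main result (Corollary 5.4) is that
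$$1-21u\ \le\ \rho(T,k,\gamma)\ \le\ 1-\frac u3,\qquad\text{where } u=\max\Big\{\frac1k,\ \frac1{\lceil\log_2(T+1)\rceil},\ \gamma\Big\}.$$
Thus regret can approach the whole range of the loss only if the actions are many, the horizon is long, and the overlap is small. A single construction shows that the dependence on all three parameters is right, up to a constant factor in $1-\rho$.

**1.4 Discussion** Regret also measures the temptation to abandon a plan. If deviating incurs a fixed penalty, an agent who conditions and uses the minimax criterion is willing to keep to a plan at every history exactly when the penalty is at least its regret. Our lower bounds concern all decision rules. No choice of update rule avoids them, as long as performance is judged in the bookie's games.

Section 2 sets up the model. Sections 3, 4, and 5 treat the three cases above, and Section 6 compares the results with earlier work. The longer arguments are collected in the appendix.

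## 2. Notation and Definitions

Let $\mathcal X$ be a finite set of sequences of length $T\ge1$, and let $\mathcal Y$ and $\mathcal A$ be finite sets of outcomes and actions. We write $\Delta(S)$ for the set of distributions on $S$. A *decision problem* is a tuple $DP=(\mathcal X,\mathcal Y,\mathcal A,\mathcal P,L)$, where $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty and $L:\mathcal Y\times\mathcal A\to[0,1]$. We discard any $x$ that has probability 0 under all members of $\mathcal P$. Following GH, $\mathcal P$ is *conservative* if each of its members gives every $x\in\mathcal X$ positive probability.

It is convenient to work with the *gain* $G=1-L$. A *decision rule* is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and we put
$$G_\delta(x,y)=\sum_{a}\delta(x)(a)\,G(y,a).$$

**2.1 Histories** A *history* $h$ is a prefix of some $x\in\mathcal X$, possibly the empty prefix $\varnothing$ or $x$ itself. We also write $h$ for the event that $X=(X_1,\dots,X_T)$ begins with $h$. The prefix of $x$ of length $t$ is denoted $x^t$. Let
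$$\mathcal P\mid h=\{\Pr(\cdot\mid h):\Pr\in\mathcal P,\ \Pr(h)>0\}.$$

We use two elementary facts repeatedly. First, if $\Pr\in\mathcal P\mid h$, $g$ extends $h$, and $\Pr(g)>0$, then $\Pr(\cdot\mid g)\in\mathcal P\mid g$. Second, suppose that $\mathcal P$ is a *polytope*, the convex hull of finitely many generators. Then each member of $\mathcal P\mid h$ is a mixture of the conditionals of those generators that give $h$ positive probability. Worst cases can therefore be computed over the generators.

**2.2 The Games** Each history $h$ defines a game. The bookie learns that $h$ has occurred and picks $\Pr\in\mathcal P\mid h$. The pair $(X,Y)$ is drawn from $\Pr$, and the agent sees $X$ and acts. In this game the rule $\delta$ guarantees the gain
$$V_h(\delta)=\inf_{\Pr\in\mathcal P\mid h}E_{\Pr}[G_\delta],$$
and the best guarantee is $v_h=\max_\delta V_h(\delta)$. The maximum exists because $V_h$ is Lipschitz on the compact set of rules. For each $h$ we fix a maximizer $\delta_h$.

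For $T=1$, the empty history gives GH's $\mathcal P$-game, and the histories of length one give their $\mathcal P$-$x$-games.

**2.3 Regret** Define
$$\operatorname{reg}(\delta)=\max_h\,\big(v_h-V_h(\delta)\big),\qquad \rho(DP)=\min_\delta\operatorname{reg}(\delta).$$
The benchmark here is an agent who knows the game but not the distribution. For $T=1$, we have $\rho(DP)=0$ exactly when some rule is both a priori and a posteriori minimax optimal. GH's Theorem 4.4 shows that this holds for closed rectangular $\mathcal P$.

**2.4 Overlap** Let $\Pr_{\mathcal X}$ be the marginal of $\Pr$ on $\mathcal X$. The *overlap* of $\mathcal P$ is
$$\operatorname{ov}(\mathcal P)=1-\max_h\ \sup_{\Pr,\Pr'\in\mathcal P\mid h}\ \max_{E\subseteq\mathcal X}\big|{\Pr}_{\mathcal X}(E)-{\Pr}'_{\mathcal X}(E)\big| .$$
It equals 1 exactly when all members of $\mathcal P$ have the same marginal on $\mathcal X$. It places no restriction on the distribution of $Y$ given $X$.

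For $k\ge2$ and $\gamma\in[0,1]$, let $\rho(T,k,\gamma)$ be the supremum of $\rho(DP)$ over problems with $T$ observations, at most $k$ actions, and overlap at least $\gamma$. The case $\gamma=0$ is the unrestricted one. Appending a constant observation changes neither regret nor overlap, so $\rho(T,k,\gamma)$ is nondecreasing in $T$.

## 3. One Observation and Two Games

Tossing a fair coin to choose between the a priori and a posteriori rules gives regret at most $1/2$. The agent can do better by letting the bias of the coin depend on $x$. If $v_x$ is small, little is at stake in the second game. If $v_x$ is large, the a posteriori action does well under every distribution, so it costs little in the first game. This suggests using the a posteriori action with probability $v_x$.

**Theorem 3.1:** *If $T=1$, then the rule $\delta(x)=v_x\,\delta_x(x)+(1-v_x)\,\delta_\varnothing(x)$ has regret at most $1/4$. Moreover, $\rho(1,k,\gamma)=1/4$ for all $k\ge2$ and $\gamma\in[0,1]$.*

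The following example gives the lower bound.

**Example 3.2:** Let $X$ be uniform on $\{1,\dots,N\}$, and let $\mathcal Y=\{0,1\}$. A safe action always gains $1/2$. A risky action gains 1 if $Y=0$ and gains 0 if $Y=1$. Under $\Pr_0$ we always have $Y=0$. Under $\Pr_x$, for $1\le x\le N$, we have $Y=1$ exactly when $X=x$. Let $\mathcal P$ be the convex hull of these distributions. Then $v_\varnothing\ge1-1/N$, and $v_x=1/2$ for each $x$.

Suppose that $\delta$ takes the risky action with average probability $q$. Its expected gain under $\Pr_0$ is $(1+q)/2$, so $\operatorname{reg}(\delta)\ge(1-q)/2-1/N$. At some $x$ it takes the risky action with probability at least $q$, so $\operatorname{reg}(\delta)\ge q/2$. Averaging the two bounds gives $\operatorname{reg}(\delta)\ge1/4-1/(2N)$. ∎

## 4. Many Observations with a Known Distribution

After seeing $x$, the agent has $T+1$ recommendations $\delta_{x^0}(x),\dots,\delta_{x^T}(x)$, and one unit of probability to divide among them. The rule $\delta_h$ may be useless against a bookie who moves later than $h$. But on the event $h$ it keeps its guarantee against every bookie who moves earlier. We therefore divide the probability from the last observation backwards. Each history takes an equal amount from every sequence that extends it, or whatever is left if that is less. A potential function determines the amount.

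**Theorem 4.1:** *If $DP$ has $T$ observations and overlap at least $\gamma$, then*
$$\rho(DP)\le c_T+(1-\gamma)(1-c_T).$$

To match this bound at $\gamma=1$, we extend Example 3.2 to a sequence of increasingly safe actions, one for each time at which the bookie may move.

**Theorem 4.2:** *For all $T\ge1$ and $N\ge2$, there is a problem with $T$ observations and $|\mathcal A|=|\mathcal Y|=T+1$ such that $\rho(DP)\ge c_T-1/N$. The set $\mathcal P$ is a polytope, and under each of its members the observations are independent and uniform on $\{1,\dots,N\}$.*

**Corollary 4.3:** *If $k\ge T+1$, then $\rho(T,k,1)=(T/(T+1))^{T+1}$.*

Theorem 4.1 depends on the fact that a later bookie knows everything that an earlier one does.

**Example 4.4:** Let $X$ be uniform on $\{1,\dots,N\}^T$, and suppose instead that the bookie sees a single coordinate $X_i$, where the agent does not know $i$. Let $\mathcal A=\{1,\dots,T\}$ and $\mathcal Y=\{0,\dots,T\}$. Action $a$ gains 1 if $Y\in\{0,a\}$, and gains 0 otherwise. Under $\Pr_{j,b}$ we have $Y=j$ if $X_j=b$, and $Y=0$ otherwise. Let $\mathcal P$ be the convex hull of these distributions.

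Given $X_i=b$, action $i$ guarantees at least $1-1/N$. For any rule, there are $i$ and $b$ such that the rule takes action $i$ with probability at most $1/T$ given $X_i=b$. Its conditional expected gain under $\Pr_{i,b}$ is then at most $1/T$. So every rule falls short by at least $1-1/T-1/N$ against some such bookie, although the distribution of $X$ is known. ∎

## 5. Many Observations with an Unknown Distribution

Gains are nonnegative, so the rule that picks one of $k$ actions uniformly gains at least $1/k$ times as much as any other rule, at every $(x,y)$. Hence
$$\rho(T,k,\gamma)\le1-1/k. \tag{1}$$

For long horizons and $\gamma=0$, this cannot be improved. Imagine watching a component until it fails, and then having to name its failure rate from $k$ widely separated candidates. A bookie who picks the rate at time $t$ is easily defeated, since the time from $t$ to the failure almost certainly reveals his choice. An agent who does not know $t$ cannot tell where to start her clock.

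**Theorem 5.1:** *For all integers $k,K\ge2$, there is a problem with $T=(K+1)K^{2k+1}$ binary observations, $\mathcal A=\mathcal Y=\{1,\dots,k\}$, and classification loss, such that*
$$\rho(DP)\ge1-\frac1k-\frac4K .$$
*The set $\mathcal P$ is conservative and is the convex hull of $k$ distributions. Consequently, $\lim_{T\to\infty}\rho(T,k,0)=1-1/k$.*

The horizon in this example is exponential in $k$. The next theorem shows that an exponentially long horizon is needed to push the regret close to 1. Its rule picks one of logarithmically many time scales at random, and follows a plan made about that long ago. Here time is counted only at histories where $v_h$ is close to 1.

**Theorem 5.2:** *Every problem with $T$ observations satisfies*
$$\rho(DP)\le1-\frac1{2\lceil\log_2(T+1)\rceil+1}.$$

Taking $K=k$ in Theorem 5.1 gives regret $1-O(\log\log T/\log T)$, which does not quite match. To close the gap, we separate the possible lifetimes by factors of 2 only, and let the scale of the lifetime be random. The longest scales then cause trouble, because they dominate once we condition on long survival. We make those scales less likely and accept less accurate answers for them. The resulting example also has the right number of actions and the right overlap.

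**Theorem 5.3:** *For every $n\ge4$, there is a problem with $2^{n+1}$ observations, $n$ actions, $n+1$ outcomes, and losses in $\{0,1\}$, such that*
$$\rho(DP)\ge1-\frac{18}n .$$
*The set $\mathcal P$ is a conservative polytope with overlap at least $1/n$.*

**Corollary 5.4:** *Let $T\ge1$, $k\ge2$, and $\gamma\in[0,1]$. Put $d=\lceil\log_2(T+1)\rceil$ and $u=\max\{1/k,1/d,\gamma\}$. Then*
$$1-21u\le\rho(T,k,\gamma)\le1-u/3.$$

## 6. Discussion and Related Work

The framework and the games are those of GH; Ozdenoren and Peck (2008) use similar games to study the Ellsberg paradox. GH treat one observation and exact optimality. We have shown that their consistency theorem holds for every $\mathcal P$ with error $1/4$, and for every horizon with error below $1/e$ if the distribution of the observations is known. For arbitrary sets, horizons, and action spaces, no constant error below 1 suffices. A known distribution of the observations is a natural case: it arises in the robust Bayesian analysis of partially identified models (Giacomini & Kitagawa, 2021; Lim, 2026).

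Much of the literature restores exact consistency by changing some part of the problem. Epstein and Schneider (2003) restrict the set of distributions. Hanany and Klibanoff (2007) let updating depend on the decision problem. Siniscalchi (2011), following Strotz (1955), lets the agent anticipate her later choices. Lim and Park (2026) change the ex ante criterion. Xin and Goldberg (2021) keep the problem fixed and ask when some policy is optimal at all stages, in inventory models. That property is the analogue of $\rho(DP)=0$.

Among quantitative results, the closest we know is that of Iancu, Petrik, and Subramanian (2015), who study how tightly a static risk measure can be approximated by a time-consistent one. Yanç (2026) measures the welfare lost when the set of distributions is rebuilt, rather than conditioned, as data arrive. Kurtz and van Parys (2026) seek one decision that competes with the robust optimum across a range of uncertainty levels. We are not aware of earlier worst-case bounds, in terms of the horizon, on how well one rule can do at all histories.

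Several of our techniques come from other settings. The allocation in Theorem 4.1 is a form of water-filling, as used in online matching (Kalyanasundaram & Pruhs, 2000; Mehta, Saberi, Vazirani, & Vazirani, 2007). The idea of polynomial potentials whose degree drops at each stage is taken from Feng and Niazadeh (2021), who obtain the ratio $1-(1-1/K)^K$ for matching in $K$ batches. The gains in Theorem 4.2 are a discrete version of the pricing problem for which Bergemann and Schlag (2008) find minimax regret $1/e$. The dyadic intervals of Theorem 5.2 are a standard device (Bentley & Saxe, 1980; Daniely, Gonen, & Shalev-Shwartz, 2015). Random time scales appear in the work of Drucker (2013) and Qiao and Valiant (2019) on prediction.

Our bounds are worst-case bounds, and a particular problem with small overlap may well have regret 0. As in GH's second game, every possible history counts, however unlikely it was at the start. We have not found the best constants in Corollary 5.4, or the exact value of $\rho(T,k,1)$ for $k\le T$. Finally, the rules in Theorems 4.1 and 5.2 use all of $x$ to choose among plans, so they do not cover agents who must also act between observations.

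## Appendix A. Proofs

**Theorem 3.1:** *If $T=1$, the rule $\delta(x)=v_x\delta_x(x)+(1-v_x)\delta_\varnothing(x)$ has regret at most $1/4$, and $\rho(1,k,\gamma)=1/4$.*

**Proof:** Fix $x$ and $\Pr\in\mathcal P\mid x$, and let $z=E_{\Pr}[G_{\delta_\varnothing}]\in[0,1]$. Then
$$E_{\Pr}[G_\delta]\ge v_x^2+(1-v_x)z .$$
Since $z\ge0$, the right side is at least $v_x^2\ge v_x-1/4$. This bounds the regret at $x$. Since $z\le1$, the right side is also at least $z-v_x(1-v_x)\ge z-1/4$. Averaging this second bound over $x$ gives $E_{\Pr}[G_\delta]\ge E_{\Pr}[G_{\delta_\varnothing}]-1/4$ for every $\Pr\in\mathcal P$. This bounds the regret at $\varnothing$.

Example 3.2 has two actions and overlap 1, so letting $N\to\infty$ gives the matching lower bound. ∎

For Theorem 4.1, write $c=c_T$. For integers $r\ge1$ and $z\in[0,1]$, define
$$\varphi_r(z)=\max\{c,\ (1-z/r)^r\}.$$
This function is 1-Lipschitz and takes values in $[c,1]$. We have $\varphi_r(0)=1$ and $\varphi_{T+1}(1)=c$. By Bernoulli's inequality, $\varphi_r(z)\ge1-z$.

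**Lemma A.1:** *If $r\ge1$, $z,\lambda\in[0,1]$, and $w=\min\{z,\lambda\}$, then*
$$\varphi_{r+1}(z)+w-\lambda\ \ge\ (1-\lambda)\,\varphi_r(z-w).$$

**Proof:** If $\lambda>z$, the claim is that $\varphi_{r+1}(z)+z-\lambda\ge1-\lambda$, which holds because $\varphi_{r+1}(z)\ge1-z$.

If $\lambda\le z$, then $w=\lambda$. Apply the inequality of arithmetic and geometric means to $1-\lambda$ and $r$ copies of $1-(z-\lambda)/r$. This gives
$$(1-\lambda)\Big(1-\frac{z-\lambda}r\Big)^r\le\Big(1-\frac z{r+1}\Big)^{r+1}.$$
Since also $(1-\lambda)c\le c$, the claim follows. ∎

**Theorem 4.1:** *If the overlap is at least $\gamma$, then $\rho(DP)\le c+(1-\gamma)(1-c)$.*

**Proof:** We define functions $w_t,z_t:\mathcal X\to[0,1]$ by downward induction on $t$. Here $w_t(x)$ is the probability given to $\delta_{x^t}$, and $z_t(x)$ is the probability left for shorter prefixes.

Let $z_{T+1}=1$. For a history $h$ of length $t\ge1$, put
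$$F_h(\lambda)=\sup_{\Pr\in\mathcal P\mid h}E_{\Pr}\big[\varphi_t(\max\{z_{t+1}-\lambda,0\})\big].$$
This function is continuous on $[0,1]$, and $F_h(1)=1\ge v_h$. Let $\lambda_h$ be the least $\lambda\in[0,1]$ with $F_h(\lambda)\ge v_h$. For $x$ extending $h$, set
$$w_t(x)=\min\{z_{t+1}(x),\lambda_h\},\qquad z_t(x)=z_{t+1}(x)-w_t(x).$$
By the choice of $\lambda_h$,
$$\sup_{\Pr\in\mathcal P\mid h}E_{\Pr}[\varphi_t(z_t)]\ge v_h,\quad\text{with equality if }\lambda_h>0. \tag{2}$$
Finally, let $w_0=z_1$. The weights sum to 1, so
$$\delta(x)=\sum_{t=0}^Tw_t(x)\,\delta_{x^t}(x)$$
is a decision rule.

Put $S_t(x,y)=\sum_{s=t}^Tw_s(x)\,G_{\delta_{x^s}}(x,y)$, so that $S_0=G_\delta$ and $S_{T+1}=0$. We claim that for every $h$ of length $t\ge1$ and every $\Pr\in\mathcal P\mid h$,
$$E_{\Pr}[S_t]+c\ \ge\ E_{\Pr}[\varphi_t(z_t)]. \tag{3}$$

We prove (3) by downward induction. Fix $h$ and $\Pr$, and let $\lambda=\lambda_h$. First,
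$$E_{\Pr}[S_{t+1}]+c\ \ge\ E_{\Pr}[\varphi_{t+1}(z_{t+1})]. \tag{4}$$
For $t=T$, both sides equal $c$. For $t<T$, apply (3) to each one-step extension of $h$ that has positive probability, and average.

Next, on the event $h$ we have $w_t\le\lambda$, and hence $w_tG_{\delta_h}\ge w_t-\lambda(1-G_{\delta_h})$. Therefore
$$E_{\Pr}[w_tG_{\delta_h}]\ \ge\ E_{\Pr}[w_t]-\lambda+\lambda v_h\ \ge\ E_{\Pr}[w_t-\lambda+\lambda\varphi_t(z_t)]. \tag{5}$$
The last step is trivial if $\lambda=0$, and follows from the equality in (2) otherwise. Adding (4) and (5) and applying Lemma A.1 with $r=t$ yields (3).

Now we bound the regret. Let $h$ have length $t\ge1$. The variable $\varphi_t(z_t)$ depends only on $X$ and takes values in $[c,1]$. Its expectations under two members of $\mathcal P\mid h$ therefore differ by at most $(1-\gamma)(1-c)$. By (2) and (3), every $\Pr\in\mathcal P\mid h$ satisfies
$$E_{\Pr}[G_\delta]\ge E_{\Pr}[S_t]\ge v_h-(1-\gamma)(1-c)-c .$$

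For the empty history, let $\Pr\in\mathcal P$. Averaging (3) over the histories of length 1 and using $\varphi_1(z)\ge1-z$ gives $E_{\Pr}[S_1]\ge1-E_{\Pr}[z_1]-c$. Also $z_1G_{\delta_\varnothing}\ge z_1-(1-G_{\delta_\varnothing})$, so
$$E_{\Pr}[w_0G_{\delta_\varnothing}]\ge E_{\Pr}[z_1]-1+v_\varnothing .$$
Adding the two bounds gives $E_{\Pr}[G_\delta]\ge v_\varnothing-c$. ∎

**Theorem 4.2:** *With $X$ uniform on $\{1,\dots,N\}^T$ and $T+1$ actions and outcomes, some problem based on a polytope has $\rho(DP)\ge c_T-1/N$.*

**Proof:** Let $\theta=T/(T+1)$ and $\mathcal A=\mathcal Y=\{0,\dots,T\}$. Set $G(y,a)=\theta^a$ if $a\ge y$, and $G(y,a)=0$ otherwise. For each history $g$, let $\Pr_g$ make $X$ uniform, with $Y$ equal to the length of $g$ if $X$ extends $g$, and $Y=0$ otherwise. Let $\mathcal P$ be the convex hull of the $\Pr_g$.

Let $h$ have length $t$. Under $\Pr_g$, action $t$ gains $\theta^t$ unless $g$ is longer than $t$ and $X$ extends $g$. Given $h$, that exception has probability at most $1/N$. So $v_h\ge\theta^t-1/N$.

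Fix $\delta$, and let $q_a$ be the average of $\delta(x)(a)$ over $x\in\mathcal X$. Under $\Pr_h(\cdot\mid h)$ we have $Y=t$, so
$$V_h(\delta)\le\sum_{a\ge t}\theta^a\,E[\delta(X)(a)\mid h].$$
Averaging over the histories of length $t$ gives
$$\operatorname{reg}(\delta)\ge\theta^t-\frac1N-\sum_{a\ge t}\theta^aq_a\qquad(0\le t\le T). \tag{6}$$

Let $\pi_0=\theta^T$, and let $\pi_t=(1-\theta)\theta^{T-t}$ for $1\le t\le T$. Then $\sum_{t\le a}\pi_t=\theta^{T-a}$, so in particular $\pi$ is a distribution. Averaging (6) with weights $\pi_t$ gives
$$\operatorname{reg}(\delta)\ \ge\ \theta^T+T(1-\theta)\theta^T-\frac1N-\theta^T\sum_aq_a\ =\ \theta^{T+1}-\frac1N,$$
because $T(1-\theta)=\theta$. ∎

Corollary 4.3 follows from Theorems 4.1 and 4.2 by letting $N\to\infty$.

**Theorem 5.1:** *With $T=(K+1)K^{2k+1}$ binary observations and classification loss on $k$ labels, some conservative convex hull of $k$ distributions gives $\rho(DP)\ge1-1/k-4/K$. Hence $\rho(T,k,0)\to1-1/k$.*

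**Proof:** Let $B=K^{2k+1}$ and $M=KB$, so that $T=M+B$. Let $\mathcal X$ consist of the binary sequences with at most one 1. Identify such a sequence with the position $\tau$ of its 1, taking $\tau=\infty$ if there is none. The gain is 1 if $a=y$, and 0 otherwise.

For $1\le i\le k$, let $D_i$ be geometric on $\{1,2,\dots\}$ with success probability $K^{-2i}$. Under $\Pr_i$ we have $Y=i$, and $\tau$ equals $D_i$ if $D_i\le T$ and $\infty$ otherwise. The convex hull $\mathcal P$ of the $\Pr_i$ is conservative.

For $0\le t<M$, let $h_t$ consist of $t$ zeros. By memorylessness, under $\Pr_i(\cdot\mid h_t)$ the variable $\tau-t$ is distributed as $D_i$, except that values above $T-t$ become $\infty$. Note that $T-t>B$.

By the union bound, $D_i\le K^{2i-1}$ has probability at most $1/K$. By Markov's inequality, so does $D_i>K^{2i+1}$. The rule that answers $i$ when $K^{2i-1}<\tau-t\le K^{2i+1}$ therefore shows that $v_{h_t}\ge1-2/K$.

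For any rule $\delta$ and any $i$,
$$\sum_{t=0}^{M-1}E_{\Pr_i}[G_\delta\mid h_t]\ \le\ \frac MK+\sum_{s=1}^T\delta(s)(i)\sum_{t=0}^{M-1}\Pr(D_i=s-t)\ \le\ \frac MK+\sum_{s=1}^T\delta(s)(i).$$
Here the term $M/K$ covers the case $\tau=\infty$. Sum over $i$ and divide by $kM$. It follows that some pair $(i,t)$ satisfies
$$V_{h_t}(\delta)\le E_{\Pr_i}[G_\delta\mid h_t]\le\frac1K+\frac T{kM}\le\frac1k+\frac2K .$$
This gives the bound on $\rho(DP)$. The limit follows from (1) and monotonicity in $T$. ∎

**Theorem 5.2:** *With $d=\lceil\log_2(T+1)\rceil$, every problem satisfies $\rho(DP)\le1-1/(2d+1)$.*

**Proof:** Let $\varepsilon=1/(2d+1)$, and call a history $h$ *good* if $v_h\ge1-\varepsilon$. At any other history, every rule falls short by less than $1-\varepsilon$. So it suffices to find $\delta$ with $V_h(\delta)\ge\varepsilon$ for all good $h$.

If $x$ has no good prefix, define $\delta(x)$ arbitrarily. Otherwise, list its good prefixes by increasing length as $g_0(x),\dots,g_{\ell(x)}(x)$. Then $\ell(x)\le T<2^d$. Put
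$$s_i(x)=2^i\lfloor\ell(x)/2^i\rfloor,\qquad\delta(x)=\frac1{d+1}\sum_{i=0}^d\delta_{g_{s_i(x)}(x)}(x).$$

Fix a good $h$ with exactly $t$ good proper prefixes, and fix $\Pr\in\mathcal P\mid h$. For $s\ge t$ and $x$ extending $h$, define
$$R_s(x,y)=\begin{cases}1-G_{\delta_{g_s(x)}}(x,y)&\text{if }\ell(x)\ge s,\\0&\text{otherwise.}\end{cases}$$
Within $h$, the event $\ell(X)\ge s$ is the disjoint union of the good histories $g$ that extend $h$ and have exactly $s$ good proper prefixes. For each such $g$ of positive probability, $E_{\Pr}[R_s\mid g]\le1-v_g\le\varepsilon$. Hence $E_{\Pr}[R_s]\le\varepsilon$.

The number $2^d-t$ is a sum of at most $d$ distinct powers of 2. Lay down intervals of these lengths from the right, longest first. This partitions $\{t,\dots,2^d-1\}$ into at most $d$ intervals
$$I_j=\{b_j,\dots,b_j+2^{i_j}-1\},$$
where $2^{i_j}$ divides $b_j$ and $i_j\le d$.

If $x$ extends $h$, then $\ell(x)$ lies in some $I_j$, and so $s_{i_j}(x)=b_j$. On the event $h$ we thus have
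$$(d+1)\,G_\delta\ge1-\sum_jR_{b_j}.$$
Taking expectations gives $E_{\Pr}[G_\delta]\ge(1-d\varepsilon)/(d+1)=\varepsilon$. ∎

**Theorem 5.3:** *For $n\ge4$, there is a problem with $2^{n+1}$ observations, $n$ actions, $n+1$ outcomes, losses in $\{0,1\}$, and a conservative polytope of overlap at least $1/n$, such that $\rho(DP)\ge1-18/n$.*

**Proof:** Let $M=2^n$ and $T=2M$. Let $\mathcal A=\{0,\dots,n-1\}$ and $\mathcal Y=\mathcal A\cup\{*\}$. For $0\le j<n$, let $m_j$ be the least integer $m\ge0$ such that $2^{-m}\le(n-j)/n$. Note that $m_j\ge1$ when $j\ge1$. Set $G(*,a)=1$ for all $a$, and
$$G(j,a)=\begin{cases}1&\text{if }j-m_j\le a\le j,\\0&\text{otherwise.}\end{cases}$$

Let $Z=n(n+3)/2$, and define a random pair $(J,D)$ as follows.

- With probability $n/Z$, we have $J=*$ and $D=\infty$.
- For each $0\le j<n$, with probability $(n-j)/Z$ we have $J=j$, and then $D$ is uniform on $\{2^j,\dots,2^{j+1}-1\}$.

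The observation at time $t$ consists of a symbol $U_t\in\{1,\dots,n\}$ and a bit that says whether a failure occurs at $t$. There is at most one failure. We can therefore identify $X$ with $(U,\tau)$, where $U=(U_1,\dots,U_T)$ and $\tau$ is the failure time or $\infty$. A history is *quiet* if it contains no failure.

For each word $\omega\in\{1,\dots,n\}^t$ with $0\le t<M$, define $\Pr_\omega$ as follows. Draw $U$ uniformly, and draw $(J,D)$ independently of $U$. Then set
$$(\tau,Y)=\begin{cases}(t+D,\,J)&\text{if $U$ begins with $\omega$,}\\(\infty,\,*)&\text{otherwise.}\end{cases}$$
Finite values of $\tau$ are less than $T$. Let $\mathcal P$ be the convex hull of the $\Pr_\omega$. We analyze this set first and make it conservative at the end.

*Step 1: the overlap is at least $2/(n+3)$.* If $h$ contains a failure, then under every member of $\mathcal P\mid h$ the remaining symbols are uniform and there is no further failure.

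Suppose that $h$ is quiet and has length $s$. Then $\Pr_\omega(h)\le n^{-s}$, while every quiet $x\in\mathcal X$ has $\Pr_\omega(x)\ge(n/Z)n^{-T}$. So every member of $\mathcal P\mid h$ gives each of the $n^{T-s}$ quiet completions of $h$ probability at least $(n/Z)n^{s-T}$. The marginals on $\mathcal X$ thus all dominate one measure of mass $n/Z=2/(n+3)$.

*Step 2: if $h$ is quiet and has length $s<M$, then $v_h\ge1-4/n$.* Consider the rule that takes action $\min\{n-1,\lfloor\log_2(\tau-s)\rfloor\}$ when $s<\tau<\infty$, and action 0 otherwise. We bound its probability of error under $\Pr_\omega(\cdot\mid h)$, where $\omega$ has length $t$.

If $t>s$, an error requires $U$ to begin with $\omega$. This has conditional probability at most $1/n$. If $t\le s$ and the symbols of $h$ do not begin with $\omega$, then $Y=*$ and there is no error.

In the remaining case, put $b=s-t\ge0$. Conditioning on $h$ amounts to conditioning $(J,D)$ on $D>b$. When $J\ne*$, the rule takes action $\lfloor\log_2(D-b)\rfloor\le J$. So it errs exactly when
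$$J\ne*\quad\text{and}\quad0<D-b<2^{J-m_J}. \tag{7}$$
Choose $i$ with $2^i\le b+1<2^{i+1}$. If $i\ge n$, then $D>b$ forces $J=*$, and there is no error. Otherwise let $r=n-i$, and consider the possible values $j$ of $J$.

- If $j<i$, then $D\le2^i-1\le b$, so (7) fails.
- If $j\ge i+2$, then $b<2^{j-1}$ and $m_j\ge1$. So $D-b>2^{j-1}\ge2^{j-m_j}$, and (7) fails.
- If $j\in\{i,i+1\}$, at most $2^{j-m_j}$ of the $2^j$ values of $D$ satisfy (7). The probability that $J=j$ and (7) holds is thus at most $2^{-m_j}(n-j)/Z\le r^2/(nZ)$.

Hence (7) has probability at most $2r^2/(nZ)$. On the other hand, $D>b$ whenever $J=*$ or $J>i$, so
$$\Pr(D>b)\ge\frac{n+r(r-1)/2}{Z}\ge\frac{r^2}{2Z}.$$
The conditional probability of error is therefore at most $4/n$.

*Step 3: every rule $\delta$ has $V_h(\delta)\le14/(n+3)$ for some quiet $h$ of length less than $M$.* Fix an action $a$. If $G(j,a)=1$ with $j\neq*$, then $j=a+p$ for some $0\le p\le m_j$. When $p\ge1$, the minimality of $m_j$ gives $n-j<n2^{1-p}$. Therefore
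$$\Pr\big(J\ne*,\ G(J,a)=1\big)\le\frac1Z\Big(n+\sum_{p\ge1}n2^{1-p}\Big)=\frac6{n+3}. \tag{8}$$

Now draw $t$ uniformly from $\{0,\dots,M-1\}$, and $\omega$ uniformly from $\{1,\dots,n\}^t$. Let $h_\omega$ be the quiet history with symbols $\omega$, and draw $(X,Y)$ from $\Pr_\omega(\cdot\mid h_\omega)$. In this experiment $U$, $t$, and $(J,D)$ are independent, $U$ is uniform, $\tau=t+D$, and $Y=J$. By (8), for every finite $s$ and every action $a$,
$$\Pr\big(\tau=s,\ G(Y,a)=1\big)=\frac1M\sum_{t=0}^{M-1}\Pr\big(D=s-t,\ G(J,a)=1\big)\le\frac6{M(n+3)} .$$
By independence, the same bound holds conditional on each value of $U$.

For each value of $U$, multiply this bound by $\delta(U,s)(a)$, and sum over $a$ and the at most $T$ possible finite values of $s$. Adding the probability that $\tau=\infty$, we find that the expected gain of $\delta$ in the experiment is at most
$$\frac{6T}{M(n+3)}+\frac2{n+3}=\frac{14}{n+3}.$$
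So some $\omega$ satisfies $V_{h_\omega}(\delta)\le E_{\Pr_\omega}[G_\delta\mid h_\omega]\le14/(n+3)$.

*Step 4: making $\mathcal P$ conservative.* By Steps 2 and 3, every rule falls short at some quiet history by at least
$$1-\frac4n-\frac{14}{n+3}>1-\frac{18}n .$$
Also $2/(n+3)>1/n$, since $n\ge4$.

Let $Q$ make $X$ uniform on $\mathcal X$, with $Y=*$. Replace each $\Pr_\omega$ by $(1-\eta)\Pr_\omega+\eta Q$, where $\eta>0$. The new polytope is conservative.

The set $\mathcal X$ is the product of $\{1,\dots,n\}^T$ and the set of possible values of $\tau$. Hence, after a failure, the remaining symbols are still uniform under every member. Every quiet history has positive probability under every $\Pr_\omega$, so the finitely many conditionals on quiet histories converge to the original ones as $\eta\to0$. The overlap converges accordingly, and so does $V_h(\delta)$ for quiet $h$, uniformly in $\delta$. Both strict inequalities therefore persist for small $\eta$. ∎

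**Corollary 5.4:** *With $d=\lceil\log_2(T+1)\rceil$ and $u=\max\{1/k,1/d,\gamma\}$, we have $1-21u\le\rho(T,k,\gamma)\le1-u/3$.*

**Proof:** By (1), Theorem 5.2, and Theorem 4.1,
$$1-\rho(T,k,\gamma)\ge\max\Big\{\frac1k,\ \frac1{2d+1},\ \gamma(1-c_T)\Big\}\ge\frac u3 .$$

The lower bound on $\rho$ is trivial if $u\ge1/21$. Otherwise let $n=\lfloor1/u\rfloor-2\ge19$. Then $n\le k$ and $1/n\ge\gamma$. Also $n\le d-2$, so $2^{n+1}\le2^{d-1}\le T$. Theorem 5.3 and monotonicity in $T$ give $\rho(T,k,\gamma)\ge1-18/n$. Finally, $n>1/u-3>6/(7u)$, so $18/n<21u$. ∎
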